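# A SEQUENTIAL SEARCH PROCEDURE WITH FALSE ALARMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A searcher who can overlook an object, and who is not sure that it is there at all, must decide where to look and when to give up. If inspections can also raise false alarms, the searcher must further decide when to believe that the object has been found. This paper treats the three decisions together.

The location $\theta$ of an object is box $i$ with prior probability $p_i>0$, $i=1,\dots,R$. With probability $q=1-\sum_i p_i>0$ the object is absent, and we write $\theta=0$. An inspection of box $i$ costs $\kappa_i>0$. Its outcome has density $g_i$ if $\theta=i$ and density $f_i$ otherwise, and outcomes are independent given $\theta$. We assume only that these two laws are different.

A procedure chooses boxes in the light of past outcomes, stops at a time $\tau$, and announces a value $\hat\theta\in\{0,\dots,R\}$. Its cost $C$ is the cost of its inspections, plus a penalty $c$ if $\hat\theta\ne\theta$. The Bayes risk is the infimum of $E[C]$ over all procedures.

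Chew [2] studied the case of unit costs and no false alarms, in which an inspection of the right box reveals the object with probability $1-\alpha_i$. (His penalty is also charged when the object is absent, which adds the constant $cq$.) He showed that Blackwell's rule, which inspects the box with the largest current value of $p_i(1-\alpha_i)$, remains optimal when stopping is allowed. He also showed that, once $c$ exceeds a threshold linear in $R$, a simple stopping rule comes within a constant of the Bayes risk. Ross [19] and Chew [3] continued this work. Kress, Lin and Szechtman [11] allow false alarms, but settle each one by a conclusive follow-up.

Without such a follow-up the problem is one of sequential design in the sense of Chernoff [1]. For that problem, and for several search models with a fixed number of boxes, there are procedures whose risk is $1+o(1)$ times the minimum as errors become costly; see [4], [7], [15] and [16]. Keener [9] and Lalley and Lorden [12] obtained a bounded excess in certain design problems, with constants that depend on the problem. These results leave open how the excess grows with the number of boxes.

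We show that one number takes the place of $1-\alpha_i$, whatever the noise. Put

$$\alpha_i(k)=\int\min(f_i^{\otimes k},g_i^{\otimes k}),\qquad \lambda_i=\exp\Big\{-\sum_{k\ge1}\frac{\alpha_i(k)}k\Big\},\qquad \gamma_i=\frac{\lambda_i}{\kappa_i},\qquad c_0=\frac1{\min_i\gamma_i}.\tag{1.1}$$

The number $\lambda_i$ was introduced by Lorden [13] for sequential testing. It is positive, because $\alpha_i(k)\le(\int\sqrt{f_ig_i})^k$. In Chew's model $\alpha_i(k)=\alpha_i^k$, so that $\lambda_i=1-\alpha_i$.

Let $L_i$ be $p_i$ times the product of the ratios $g_i/f_i$ at the outcomes so far obtained from box $i$. The posterior distribution is then proportional to $(q,L_1,\dots,L_R)$. The procedure $(\delta^*,s^\circ)$ is as follows.

*Inspect a box for which $\gamma_iL_i$ is greatest. Stop and announce box $i$ as soon as $L_i\ge\gamma_ic$. Stop and announce absence as soon as $\max_i\gamma_iL_i\le q/c$.*

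Section 2 develops the inequalities behind this procedure. In Section 3 we prove the main result: if $c\ge30Rc_0$, then

$$E[C\mid(\delta^*,s^\circ)]-\text{Bayes risk}\ \le\ c_0\Big(7+\log\frac1q\Big)+\frac{32qR^2c_0^2}{c}.\tag{1.2}$$

We also give a formula for the Bayes risk with the same accuracy. The boxes may all differ, no moment or continuity condition is imposed, and the prior enters the bound only through $q$. If in addition $c\ge R^2c_0$, the excess is bounded independently of both $R$ and $c$. The risk itself is typically of order $R\log(c/R)$.

In Section 4 we determine the Bayes procedure exactly when the boxes are identical and are observed continuously in Wiener noise. We assume there that $R\ge3$, that $c\ge8R$ in a natural unit of time, and that the $R-1$ smallest $p_i$ are equal. The optimal search always observes the most probable box, and the stopping boundary solves an explicit differential equation.

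For $q=0$, this "follow the leader" search goes back to Posner and Rumsey [18] and Zigangirov [22]. Ernst, Rogers and Zhou [5] showed that it can fail to be optimal for unequal priors, and left the uniform case open. An affirmative answer is announced in [23], and a fixed horizon is treated in [24]. When $q>0$, the common likelihood of the trailing boxes carries evidence about absence, and the stopping problem becomes two-dimensional. We know of no earlier exact solution in which the searcher must both detect and locate the object.

**2. The index $\gamma_i$ and the cost of inspection.** We first consider one box and omit its subscript. Let $\Lambda_k$ be the likelihood ratio of its first $k$ outcomes, with $\Lambda_0=1$, and let $M_k=\min_{l\le k}\Lambda_l$. The ratio may be $0$ under $f$ and $\infty$ under $g$. Define

$$d(a)=\kappa E_f\min\{k\ge0:\Lambda_k\le1/a\},\qquad \psi(r)=\int_0^1d(\gamma r/s)\,ds .$$

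Thus $d$ is nondecreasing and vanishes for $a\le1$. Let $\bar d$ and $\bar\psi$ be the functions obtained by interchanging $f$ and $g$. The interchange replaces $\Lambda_k$ by $1/\Lambda_k$ and leaves $\gamma$ unchanged.

The function $\psi$ is the risk of the optimal one-sided test, and the first lemma is close to Lorden's treatment of that test [13]. Our use of running minima follows Weber [20].

LEMMA 2.1. *The following statements hold, as do their counterparts for $\bar d$ and $\bar\psi$.*

(i) $\sum_{k\ge0}E_fM_k=1/\lambda$, *and* $\int_0^\infty d(\gamma x/s)\,ds=x$.

(ii) $d(ab)\le d(a)+d(b)$, *and* $d(a)\le(1+\log a)/\gamma$ *for* $a\ge1$.

(iii) $\psi(r)\le r$, *with equality if* $\gamma r\le1$. *Also* $\psi(r)\le(2+\log^+(\gamma r))/\gamma$.

(iv) $\psi(r)\le\kappa+E_f\psi(r\Lambda_1)$, *with equality if* $\gamma r\ge1$.

PROOF. For a random walk $S_k$ and $0<z<1$, Sparre Andersen's identity ([6], Section XII.7) states that

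$$\sum_{k\ge0}z^kP[S_1\ge0,\dots,S_k\ge0]=\exp\sum_{k\ge1}\frac{z^k}kP[S_k\ge0].$$

It remains valid if the steps can take one infinite value: replace that value by a large finite one and pass to the limit in each coefficient.

Apply the identity to $\log\Lambda_k$, and let $\nu$ be the first $k$ with $\Lambda_k<1$. Letting $z\uparrow1$, after multiplying by $1-z$ in the second case, gives

$$E_f\nu=\exp\sum_k\frac{P_f[\Lambda_k\ge1]}k,\qquad P_g[\nu=\infty]=\exp\Big\{-\sum_k\frac{P_g[\Lambda_k<1]}k\Big\}.$$

The two probabilities in the exponents add to $\alpha(k)$. Hence $\lambda=P_g[\nu=\infty]/E_f\nu$.

Now $M_k=1$ for $k<\nu$, and at time $\nu$ the process restarts, multiplied by $\Lambda_\nu$. Since $E_f\Lambda_\nu=P_g[\nu<\infty]$, summing over successive restarts gives $\sum_kE_fM_k=E_f\nu/P_g[\nu=\infty]=1/\lambda$. The rest of (i) follows by integrating

$$d(\gamma x/s)=\kappa\sum_{k\ge0}P_f[\gamma xM_k>s].\tag{2.1}$$

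The first inequality in (ii) follows from the strong Markov property and the monotonicity of $d$. For the second, let $\xi_1,\xi_2,\dots$ be independent standard exponential variables. By (i) with $x=1/\gamma$, we have $Ed(e^{\xi_1})=1/\gamma$. Let $K$ be the first $k$ with $\xi_1+\dots+\xi_k>\log a$. Then $EK=1+\log a$ and $d(a)\le\sum_{k\le K}d(e^{\xi_k})$, so Wald's identity proves (ii).

Part (iii) follows from (i) and (ii). Finally, (2.1) gives

$$\psi(r)=\kappa\sum_{k\ge0}E_f\min(1,\gamma rM_k).$$

The term $k=0$ is at most $\kappa$. Moreover $M_{k+1}=\min(1,\Lambda_1M'_k)$, where $M'$ is a copy of $M$ independent of $\Lambda_1$. The other terms therefore sum to at most $E_f\psi(r\Lambda_1)$. Both estimates are equalities if $\gamma r\ge1$, which proves (iv). ∎

We next account for inspections made in one box while the object is in another. For $i\ne j$ put

$$H_{ij}(x,y)=\int_0^\infty d_i(\gamma_ix/s)\,d_j(\gamma_jy/s)\,ds,\qquad H(L)=\sum_{i<j}H_{ij}(L_i,L_j).$$

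This is an analogue of Whittle's product formula [21]. Ladder variables were applied to the corresponding two-armed problem by Keener [10].

LEMMA 2.2. *For finite $x,y\ge0$,*

$$H_{ij}(x,y)\le\kappa_iy+E_{f_i}H_{ij}(x\Lambda_1,y),\tag{2.2}$$

*with equality if $\gamma_ix\ge\gamma_jy$. For every $\rho\ge1$,*

$$H_{ij}(x,y)\le c_0\,[(5+2\log\rho)\,y+2x/\rho].\tag{2.3}$$

PROOF. Write $X=\gamma_ix$ and $Y=\gamma_jy$. We may suppose that $Y>0$. By (2.1),

$$H_{ij}(x,y)=\kappa_i\kappa_j\sum_{k,l\ge0}E\min(XM^i_k,YM^j_l),$$

where the two processes are independent and are generated by $f_i$ and $f_j$. By Lemma 2.1(i), the terms with $k=0$ sum to at most $\kappa_iy$. As in the proof of Lemma 2.1(iv), the others sum to at most $E_{f_i}H_{ij}(x\Lambda_1,y)$. Both estimates are equalities when $X\ge Y$. This proves (2.2).

If $X\ge Y$, Lemma 2.1(ii) gives

$$\gamma_i\gamma_jH_{ij}(x,y)\le\int_0^Y\Big(1+\log\frac Xs\Big)\Big(1+\log\frac Ys\Big)ds=Y\Big(5+2\log\frac XY\Big).$$

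By monotonicity in $x$, the final bound holds for all $X$ with $\log^+$ in place of $\log$. Now use $\log^+(X/Y)\le\log\rho+X/(\rho Y)$. ∎

Let $P_i$ and $E_i$ refer to the condition $\theta=i$. If an event $A$ is determined at a stopping time that is finite on $A$, and $L_i$ is evaluated at that time, then

$$E_0[L_i;A]=p_iP_i[A,\ L_i<\infty],\qquad p_iE_i[1/L_i;A]\le P_0[A].\tag{2.4}$$

Let $T_i$ be the total amount that a procedure spends on box $i$. In the next lemma and in Section 3, $L$ inside an expectation denotes its value at stopping.

LEMMA 2.3. *For every procedure of finite risk and every $b>0$,*

$$E_0T_i\ge\psi_i(bp_i)-E_0\psi_i(bL_i),\tag{2.5}$$

$$E_iT_i\ge\bar\psi_i(b/p_i)-E_i\bar\psi_i(b/L_i),\tag{2.6}$$

$$\sum_{i\ne j}p_jE_jT_i\ge H(p)-E_0H(L),\tag{2.7}$$

*where $i,j$ range over $1,\dots,R$.*

*Suppose that $\tau$ is bounded. Then (2.5) is an equality if box $i$ is inspected only when $b\gamma_iL_i\ge1$. Likewise (2.7) is an equality if every inspected box maximizes $\gamma_iL_i$ and no inspection is made after some $L_j$ becomes infinite.*

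PROOF. First let $\tau$ be bounded. Summing Lemma 2.1(iv) and its counterpart over the inspections of box $i$ gives (2.5) and (2.6).

Let $L(t)$ be the state after $t$ inspections, and $i(t)$ the box inspected next. By (2.4), the left side of (2.7) is at least

$$E_0\sum_{t<\tau}\kappa_{i(t)}\sum_{j\ne i(t)}L_j(t).$$

By (2.2), this is at least $H(p)-E_0H(L)$. The statements about equality follow from the same computations.

In general, apply these inequalities at $\min(\tau,t)$ and let $t\to\infty$. We have $\psi_i(r)\le r$, $\bar\psi_i(r)\le r$ and $H(L)\le5Rc_0\sum_iL_i$. By (2.4), the contributions of $\{\tau>t\}$ to the terminal terms are therefore at most a constant times $\sum_{j=0}^RP_j[\tau>t]$. This tends to zero because the risk is finite. ∎

**3. Bounds for the Bayes risk.** Define

$$B=q\sum_i\psi_i(cp_i/q)+\sum_ip_i\bar\psi_i(c/p_i)+H(p).\tag{3.1}$$

The first term is the cost of ruling out the boxes when the object is absent, together with the penalty for giving up when it is present. The second is the cost of confirming the right box. The third is the cost of inspecting wrong boxes while the object is present.

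THEOREM 3.1. *Suppose that $0<q<1$ and $c\ge30Rc_0$. Then*

$$E[C\mid(\delta^*,s^\circ)]\le B+c_0,\tag{3.2}$$

*whereas every procedure satisfies*

$$E[C]\ge B-c_0\Big(6+\log\frac1q\Big)-\frac{32qR^2c_0^2}c.\tag{3.3}$$

*In particular, (1.2) holds.*

PROOF. The expected cost of inspection of any procedure is

$$q\sum_iE_0T_i+\sum_ip_iE_iT_i+\sum_{i\ne j}p_jE_jT_i.\tag{3.4}$$

(i) *The upper bound.* Truncate $(\delta^*,s^\circ)$ after $t$ inspections. Equality then holds in (2.7), and in (2.5) with $b=c/q$. When the rule announces absence, $q\psi_i(cL_i/q)=cL_i$ by Lemma 2.1(iii). Using (2.4), discarding nonnegative terms and letting $t\to\infty$, we obtain

$$qE_0T_i+cp_iP_i[\hat\theta=0]\le q\psi_i(cp_i/q),\qquad \sum_{i\ne j}p_jE_jT_i\le H(p).$$

Box $i$ is never inspected after $L_i$ reaches $\gamma_ic$. Hence

$$E_iT_i\le\bar d_i(\gamma_ic/p_i)\le\bar\psi_i(c/p_i).$$

Thus (3.4) is finite and the procedure terminates.

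It remains to count announcements of a wrong box. If $\theta\ne i$, the likelihood ratios of box $i$ form a nonnegative supermartingale. So $L_i$ reaches $\gamma_ic$ with probability at most $p_i/(\gamma_ic)$. These errors contribute at most $\sum_ip_i/\gamma_i\le c_0$ to the risk, and (3.2) follows.

(ii) *The lower bound.* Take any procedure of finite risk, and put

$$\varepsilon_0=qP_0[\hat\theta\ne0],\qquad\varepsilon_1=\sum_ip_iP_i[\hat\theta\ne i].$$

Its expected penalty is $c(\varepsilon_0+\varepsilon_1)$. By (2.4),

$$\sum_iE_0[L_i;\hat\theta\ne i]\le\varepsilon_1,\qquad\sum_iE_0L_i\le1,\qquad p_iE_i[1/L_i]\le1 .$$

We apply (2.5) with $b=c/q$, (2.6) with $b=cq/2$, and (2.7). We shall show that the expected penalty covers all three terminal terms, apart from a small remainder.

First consider $H(L)$. If a box is announced, use (2.3) with $\rho=R$ and $x=L_{\hat\theta}$ for the pairs containing that box. Use $\rho=1$ for all other pairs. Each $L_j$ with $j\ne\hat\theta$ then receives a total coefficient of at most $c_0[5(R-1)+2\log R]\le6Rc_0$. Therefore

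$$E_0H(L)\le6Rc_0\varepsilon_1+2c_0.\tag{3.5}$$

Next consider $\bar\psi_i(cq/(2L_i))$. On $\{\hat\theta=i\}$ we bound it by $cq/(2L_i)$. On $\{\hat\theta\ne i\}$ we write

$$\frac{\gamma_icq}{2L_i}=\frac{\gamma_ic}{2R}\cdot R^2\cdot\frac q{RL_i}.$$

Since $\log^+z\le z/e$ and $1+\log R\le R$, Lemma 2.1(iii) gives

$$\bar\psi_i\Big(\frac{cq}{2L_i}\Big)\le2Rc_0+\frac c{5R}+\frac{c_0}{eRL_i}.$$

By (2.4), it follows that

$$\sum_ip_iE_i\bar\psi_i\Big(\frac{cq}{2L_i}\Big)\le\frac{c\varepsilon_0}2+\Big(2Rc_0+\frac c{5R}\Big)\varepsilon_1+\frac{c_0}e.\tag{3.6}$$

The coefficients of $\varepsilon_1$ in (3.5) and (3.6) add to $\eta c$, where

$$\eta=\frac{8Rc_0}c+\frac1{5R}<\frac12.$$

Finally consider $\psi_i(cL_i/q)$. Since $2\log^+z\le z$, Lemma 2.1(iii) gives $2\psi_i(r)-r\le4c_0$. Hence

$$\psi_i(r)-(1-\eta)r=(1-2\eta)[\psi_i(r)-r]+\eta[2\psi_i(r)-r]\le4\eta c_0 .$$

We use this on $\{\hat\theta\ne i\}$. On $\{\hat\theta=i\}$ we use instead, since $\gamma_ic\ge30$,

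$$\psi_i\Big(\frac{cL_i}q\Big)\le\frac{2+\log(\gamma_ic)}{\gamma_i}+\frac{c_0L_i}{eq}\le\frac c2+\frac{c_0L_i}{eq}.$$

Together these yield

$$q\sum_iE_0\psi_i\Big(\frac{cL_i}q\Big)\le(1-\eta)c\varepsilon_1+4\eta qRc_0+\frac{c\varepsilon_0}2+\frac{c_0}e.\tag{3.7}$$

The right sides of (3.5), (3.6) and (3.7) add to at most

$$c(\varepsilon_0+\varepsilon_1)+\Big(2+\frac45+\frac2e\Big)c_0+\frac{32qR^2c_0^2}c.$$

By (3.4) and Lemma 2.3, therefore,

$$E[C]\ge q\sum_i\psi_i\Big(\frac{cp_i}q\Big)+\sum_ip_i\bar\psi_i\Big(\frac{cq}{2p_i}\Big)+H(p)-4c_0-\frac{32qR^2c_0^2}c .$$

Lemma 2.1(ii) shows that

$$\bar\psi_i(c/p_i)-\bar\psi_i(cq/(2p_i))\le\bar d_i(2/q)\le c_0\,(2+\log(1/q)),$$

and (3.3) follows. ∎

To illustrate, let $q=\frac12$, $R\ge30$ and $c\ge R^2c_0$. The excess risk is then less than $24c_0$. By comparison, suppose that the boxes are identical and equally likely, and that $J=E_f\log(f/g)$ is finite. Wald's identity gives $d(a)\ge\kappa J^{-1}\log a$, so the first term of $B$ alone is at least $\kappa R(2J)^{-1}\log(\gamma c/R)$.

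For this procedure, neither of the variable terms in (1.2) can be omitted.

First take Chew's model with $\alpha_i=\frac12$ and every $p_i$ slightly greater than $2q/c$. The procedure inspects each box once, unless the object is found sooner. As $p_i\downarrow2q/c$, its risk exceeds that of announcing absence at once by an amount tending to

$$\frac{2q}c\sum_{t=0}^{R-1}\Big(R-\frac t2\Big)\ge\frac{3qR^2}{2c}.$$

Next take $R=1$, $c=1/q$, and fixed laws with bounded log likelihood ratio. Announcing the box at once has risk $1$. As $q\to0$, the procedure needs at least a constant times $\log(1/q)$ inspections to reach either threshold.

**4. The Bayes procedure for Wiener noise.** Suppose now that box $j$, after being observed for a total time $t$, has produced

$$X_j(t)=B_j(t)+\sqrt2\,t\,1\{\theta=j\},$$

where the $B_j$ are independent standard Wiener processes. Observation costs one per unit time. Any other nonzero drift reduces to this one by a change of units.

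A search is a nonanticipating allocation $(T_1(t),\dots,T_R(t))$ of observation times, nondecreasing in $t$, with $\sum_jT_j(t)=t$. We have $L_j=p_j\exp\{\sqrt2X_j(T_j)-T_j\}$. We use two standard facts about such allocations; see [14] and [8].

First, under $P_0$ the $L_j$ are orthogonal continuous local martingales with $d\langle L_j\rangle=2L_j^2\,dT_j$. Up to any bounded stopping time, the law of the observations has density $Z=q+\sum_jL_j$ with respect to $P_0$.

Second, there is an allocation $\delta^*$ in which $T_j$ increases only when $L_j$ is maximal. It is obtained by lowering a common level and observing each box until its $L_j$ first falls to that level. If $p_1\ge p_2=\dots=p_R$, then under $\delta^*$ the vector $L(t)$ is always a permutation of $(x(t),y(t),\dots,y(t))$ with $x\ge y$. The process $y$ is continuous and nonincreasing, and it decreases only when $x=y$.

We now define the stopping boundaries. Put

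$$n=R-1,\qquad s=q+ny,\qquad \mu_y(d\xi)=(\xi+s)\,\xi^{-2}\,d\xi .$$

For each $y\ge0$ there is a unique interval $[a,b]\subset(0,\infty)$ such that

$$\mu_y[a,b]=c,\qquad\int_a^b\xi\,\mu_y(d\xi)=cq.\tag{4.1}$$

Indeed, as an interval of mass $c$ moves to the right, its center of mass increases continuously from $0$ to $\infty$. The endpoints are smooth in $y$ by the implicit function theorem. Since $0<a<q$, there is a least $y_0>0$ at which $a=y$. For $y\le y_0$, let $a(y)$ and $b(y)$ be given by (4.1).

For $y\ge y_0$, put $a(y)=y$ and continue $b$ as the solution of

$$\frac{(b-y)(b+s)}{b^2}\,b'=n\Big(h-\log\frac by+1-\frac yb\Big),\qquad h=h(y)=c-\mu_y[y,b(y)].\tag{4.2}$$

This equation combines smooth fit with a reflection condition on the diagonal, as in stopping problems for a running maximum [17]. Set $h(y)=0$ for $y\le y_0$, and define

$$U(x,y)=cx+\int_{a(y)}^{b(y)}(\xi-x)^+\mu_y(d\xi),\qquad x\ge y>0.\tag{4.3}$$

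Let $s^*$ be the rule that stops and announces the leading box when $x\ge b(y)$, and stops and announces absence when $y\le y_0$ and $x\le a(y)$.

THEOREM 4.1. *Suppose that $R\ge3$, $c\ge8R$ and $0<q<1$. Then (4.2) has a solution $b(y)>y$ for all $y\ge y_0$. If $p_1\ge p_2=\dots=p_R$, the procedure $(\delta^*,s^*)$ is Bayes among all procedures, and the Bayes risk is $c-U(p_1,p_2)$.*

A competing search can reach states in which the trailing boxes are unequal. We shall therefore extend $U$ to all states as a sum over pairs of boxes. Two lemmas are needed. Write $F(y)=U(y,y)$.

LEMMA 4.1. *Under the hypotheses of the theorem, the solution of (4.2) exists and satisfies $b>y$ on $[y_0,\infty)$. On this interval $h'>0$, $0\le h<c$, and*

$$(yb'/b)^2(b+s)\le q+y+nb.\tag{4.4}$$

PROOF. For $a(y)\le x\le b(y)$, differentiation of (4.3) gives

$$U_x=c-\mu_y[x,b],\qquad U_y=\frac{(b-x)(b+s)}{b^2}\,b'+n\int_x^b\frac{\xi-x}{\xi^2}\,d\xi.\tag{4.5}$$

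Thus (4.2) says that $U_y=nU_x=nh$ on the diagonal, and consequently $F'=Rh$.

Let dots denote derivatives with respect to $t=\log(y/y_0)$, and let the subscript $0$ denote values at $t=0$. Put

$$r=b/y,\quad u=1/r,\quad\ell=\log r,\quad z=q/y,\quad\sigma=z+n,\quad\Theta=(Ryh-F)/q .$$

Then

$$h=c-\ell-\sigma(1-u),\qquad F=y(h+r-1+\sigma\ell).$$

By (4.1), $h_0=0$ and $\Theta_0=-c$. Define the increasing function

$$N(r)=r-1+2n\log r+n^2(1-1/r).$$

Substitution in (4.2) and in the definition of $\Theta$ gives

$$(r-1)(1+\sigma u)\dot\ell=nc-N(r)-Rz(1-u)=z(\Theta+\ell-1+u),\tag{4.6}$$

$$nc-N(r)=z[\Theta+\ell+n(1-u)].\tag{4.7}$$

We also have $\dot h=z(1-u)-(1+\sigma u)\dot\ell$ and $\dot\Theta=R\dot h/z$. Hence

$$\dot h=\frac{z\Gamma}{r-1},\qquad\dot\Theta=\frac{R\Gamma}{r-1},\qquad\text{where }\Gamma=r-1-\ell-\Theta.\tag{4.8}$$

Let $r_*=1+nc/2$, so that $r_*\ge(2n+1)^2\ge25$. We claim that

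$$N(r_*)<nc-0.57R^2.\tag{4.9}$$

It suffices to show that

$$4\log(1+nc/2)+2n+1.14R^2/n<c.$$

The left side has derivative less than $1$ in $c$, so we need only consider $c=8R$. The inequality then reads

$$8\log(2n+1)+2n+1.14(n+2+1/n)<8n+8.$$

At $n=2$ the left side is less than $22.1$, and its derivative for $n\ge2$ is less than $8$. This proves (4.9).

Since $h_0=0$, (4.7) gives $nc-N(r_0)=-z_0^2(1-u_0)<0$. Hence $r_0>r_*$. Consider the maximal interval on which the solution exists and $r>r_*$. By (4.6), $\dot\ell<0$ whenever $r\ge r_0$, so $r\le r_0$ throughout this interval.

Initially $\Gamma>0$. At a first zero of $\Gamma$ we would have $\dot\Theta=0$, while the right side of (4.6) would equal $z(r-2+u)>0$. This would give $\dot\Gamma=(r-1)\dot\ell>0$, which is impossible. Thus $\Gamma>0$, and both $h$ and $\Theta$ increase.

In particular $\Theta\ge-c$. Since $r-1\ge c$, (4.8) gives $\dot\Theta\le2R$. Using (4.7), $r\le r_0$ and $h_0=0$, we obtain

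$$nc-N(r)\le z_0e^{-t}[2Rt-z_0(1-u_0)]\le\frac{R^2t^2e^{-t}}{1-u_0}\le\frac{25}{24}\cdot\frac{4R^2}{e^2}<0.57R^2.\tag{4.10}$$

By (4.9), $r$ stays in a compact subinterval of $(r_*,r_0]$. The solution therefore exists for all $t\ge0$, and the assertions about $h$ follow.

Since $yb'/b=1+\dot\ell$, inequality (4.4) is equivalent to

$$(1+\dot\ell)^2(1+\sigma u)\le1+\sigma u+(n-1)(1-u).\tag{4.11}$$

By (4.2) and $h\ge0$,

$$1+\dot\ell\ge-\frac{n\ell}{r-1}\ge-\frac n{\sqrt r}>-1.$$

So (4.11) holds when $\dot\ell\le0$. When $\dot\ell>0$, put $w=(1+\sigma u)\dot\ell$. By (4.6) and (4.10), $w\le0.57R^2/(4nR)<\frac14$. The left side of (4.11) is then at most

$$1+\sigma u+2w+w^2<1+\sigma u+\tfrac9{16},$$

while $(n-1)(1-u)\ge\frac{24}{25}$. ∎

We record some properties of $U$. It equals $cx$ for $x\ge b(y)$. By (4.1), it equals $cq$ when $y\le y_0$ and $x\le a(y)$. The derivative $U_x$ is continuous across both boundaries, and differentiation along them shows that $U_y=0$ there.

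The relation $U_y(y_0,y_0)=0$ thus holds from both sides of $y_0$. By (4.5), $b'$ is therefore continuous at $y_0$. It follows that $U$ is continuously differentiable. Its second derivatives exist and are locally bounded off the two boundaries and the line $y=y_0$. For all $y>0$,

$$U_x(y,y)=h(y),\qquad U_y(y,y)=nh(y),\qquad F'(y)=Rh(y).\tag{4.12}$$

Finally, $0\le U_x\le c$, $0\le h<c$, and $F=cq$ on $(0,y_0]$. Together with (4.3), these give

$$c\max(q,x)\le U(x,y)\le c(q+x+ny).\tag{4.13}$$

LEMMA 4.2. *Off the two boundaries and the line $y=y_0$,*

$$x^2U_{xx}\le q+x+ny,\qquad y^2[U_{yy}-(n-1)h'(y)]\le q+y+nx.\tag{4.14}$$

*Moreover, for all $x\ge y>0$,*

$$\Delta(x,y):=U(x,y)-\frac{F(x)+nF(y)}R\ge0.\tag{4.15}$$

PROOF. Where $U=cx$ or $U=cq$, (4.14) follows from $h'\ge0$. For $a(y)<x<b(y)$, the first inequality is an equality. Hence $U_{xxyy}=0$ there, so $U_{yy}$ is affine in $x$. It suffices to verify the second inequality at the two endpoints.

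On a stopping boundary $x=\phi(y)$, where $\phi$ is $a$ or $b$, both $U_x$ and $U_y$ are constant. Differentiating along the boundary gives $U_{yy}=\phi'^2U_{xx}$, that is,

$$y^2U_{yy}=(y\phi'/\phi)^2(\phi+s).\tag{4.16}$$

Suppose that $y>y_0$. At $x=b(y)$ the required inequality follows from (4.16) and (4.4). At $x=y$, differentiating (4.12) gives $U_{yy}-(n-1)h'=U_{xx}$, so it holds with equality.

Suppose that $y<y_0$, and put $\beta=\log(b/a)/(b-a)$. Differentiating (4.1) gives

$$a'(a+s)/a=n(1-\beta a),\qquad b'(b+s)/b=n(1-\beta b).$$

Since $1/b\le\beta\le1/\sqrt{ab}$, the squares of these quantities are at most $n^2$ and $n^2b/a$ respectively. Also $s\ge ny$ and $y\le a$. By (4.16), $y^2U_{yy}$ is therefore at most $na$ at $x=a$, and at most $nb$ at $x=b$. This proves (4.14).

For (4.15), note that

$$\Delta_x=U_x-h(x),\qquad\Delta_y=U_y-nh(y).$$

If $x\ge b(y)$, then $\Delta_x=c-h(x)>0$. We claim that $\Delta_y\le0$ if $x\le b(y)$. On $[a(y),b(y)]$ the function $U_y$ is convex in $x$, by (4.5), and its endpoint values are $nh(y)\ge0$ and $0$. For $x<a(y)$ both $U_y$ and $h(y)$ vanish. The claim follows.

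Now minimize $\Delta$ on a triangle $y_1\le y\le x\le x_1$, and among the minimizers choose one with $x-y$ least. Suppose that $x>y$. If $x\ge b(y)$, a small decrease in $x$ lowers $\Delta$. If $x<b(y)$, a small increase in $y$ does not raise it. Either case contradicts the choice of the minimizer. Hence the minimum is attained on the diagonal, where $\Delta=0$. ∎

PROOF OF THEOREM. Define a symmetric function $G$ by

$$nG(x,y)=U(x,y)-\frac{n-1}RF(y)\qquad(x\ge y),$$

and put

$$W(L)=\sum_{i<j}G(L_i,L_j).$$

If $L_1$ is the largest coordinate, rearranging the sum gives

$$nW(L)=\sum_{j\ge2}U(L_1,L_j)+\sum_{2\le j<k}\Delta(L_j\vee L_k,\,L_j\wedge L_k).$$

By (4.13) and (4.15), it follows that

$$W(x,y,\dots,y)=U(x,y)\quad(x\ge y),\qquad W(L)\ge c\max(q,L_1,\dots,L_R).\tag{4.17}$$

By (4.12), both partial derivatives of $G$ equal $h/n$ on the diagonal. So $G$ has a locally Lipschitz gradient on the whole open quadrant. The two inequalities (4.14) say that

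$$x^2G_{xx}(x,y)\le y+(q+x)/n$$

almost everywhere, whichever of $x$ and $y$ is larger. Summing over the $n$ pairs that contain box $j$ gives

$$L_j^2\,\partial^2W/\partial L_j^2\le q+\sum_iL_i=Z,\qquad j=1,\dots,R,\tag{4.18}$$

almost everywhere, and hence in the sense of distributions.

Take any procedure with $E\tau<\infty$. Let $\rho_k$ be the smaller of $k$ and the exit time of $L$ from $(1/k,k)^R$, and put $\tau_k=\min(\tau,\rho_k)$. Apply Itô's formula to a mollification of $W$. No mixed derivatives occur, because the $L_j$ are orthogonal. The mollifications of $W$ and of $Z/L_j^2$ converge uniformly on compact sets, so (4.18) yields

$$E_0W(L(\tau_k))\le W(p)+E_0\int_0^{\tau_k}Z\,dt=W(p)+E\tau_k .$$

By (4.17), the left side is at least $cP[\hat\theta=\theta,\ \tau\le\rho_k]$. Letting $k\to\infty$, we conclude that

$$E[C]\ge c-W(p)=c-U(p_1,p_2).$$

Now use $(\delta^*,s^*)$. Here $x=Z-q-ny$ and $d\langle Z\rangle=2x^2\,dt$. Until stopping, Itô's formula gives

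$$dU(x,y)=U_x\,dZ+(U_y-nU_x)\,dy+x^2U_{xx}\,dt=U_x\,dZ+Z\,dt.$$

The middle term vanishes by (4.12), because $y$ moves only when $x=y$. Thus

$$E_0U(x(\tau_k),y(\tau_k))=U(p_1,p_2)+E\tau_k.$$

At stopping, $U=cx$ if the leader is announced, and $U=cq$ if absence is announced. In any case $U\le cZ$, by (4.13). Therefore

$$U(p_1,p_2)+E\tau_k\le c-cP[\hat\theta\ne\theta,\ \tau\le\rho_k].$$

Letting $k\to\infty$ shows that $E\tau<\infty$ and that $E[C\mid(\delta^*,s^*)]\le c-U(p_1,p_2)$. ∎

The lower bound $E[C]\ge c-W(p)$ holds for every prior. We have shown that it is attained when the $R-1$ smallest $p_i$ are equal, and we make no claim of exact optimality for other priors, for $R=2$, or for $c<8R$.
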